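\documentclass{article}

\usepackage{times}
\usepackage{framed}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\title{Hidden Chains: Unconditional Memory--Pass Lower Bounds for Logistic Regression and Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental gradient methods fit a linear predictor to $n$ data points in a few passes when $n$ exceeds the condition number $\kappa$, and in about $\sqrt{\kappa/n}$ passes otherwise. The known matching lower bounds concern black box functions, and do not apply to a method that can look at the data. We prove a lower bound for all methods whose memory is at most a small power of $n$, with no restriction on what they compute. Regularized logistic regression in dimension $d$ requires $\min\{\kappa/n,d\}^{1/2-o(1)}$ passes when $n$ is a large polynomial in this minimum. The passes may be in order, freshly permuted, sampled with replacement, or any mixture of these. The same construction shows that linear programming requires $d^{1/2-o(1)}$ passes at inverse polynomial accuracy and $d^{1-o(1)}$ passes to solve exactly. Up to the $o(1)$ terms, these bounds are attained by accelerated variance reduction (for $\kappa\le nd$), interior point methods and Clarkson's algorithm respectively.
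\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a data set is too large to hold in memory, the natural cost of fitting a model is the number of passes made over it. \citet{finito} showed that their Finito method reduces the error by a constant factor per pass under a \emph{big data condition}: the number of points $n$ should be at least of the order of the condition number $\kappa$. They regarded this condition as fundamental. They also observed that the speed-up disappears when the data are read in a fixed order, and they began the study of lower bounds for finite sums.

These issues are now well understood for black box functions \citep{woodworth}. In that setting a query reveals a gradient or a proximal step, and the proofs depend on how little this says about the term queried. Linear predictors are different. One look at a data point reveals its whole term. A method may then build Hessians, keep sketches, compute leverage scores, or store important points and optimize over them exactly. No black box bound rules out that some such method needs only a few passes for every $\kappa$.

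The same question arises in linear programming with $d$ variables and many constraints. Interior point methods need about $\sqrt d$ passes \citep{leesidford,liu}, and Clarkson's algorithm finds an exact solution in about $d$ passes \citep{clarkson,akz}. To our knowledge, the best lower bounds for methods with $S\gg d^2$ bits of memory were of order $\log n/\log S$. This is a constant when $n$ is polynomial in $d$.

We determine the exponent in each of these cases. Our only assumption about a method is that its memory is much smaller than the data set. The memory may be any fixed polynomial in $d$, and the computation is unlimited.

The proof has two parts. The first shows that a chain of $k$ related data points, hidden among decoys, takes $\Omega(k)$ passes to follow, even if each pass uses a new random order. The second writes such a chain as linear inequalities in only $k^{2+o(1)}$ variables. The direct encoding needs about $k^3$ variables, and removing the extra factor of $k$ is what makes the bounds tight.

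\section{Setting and main result}
\label{sec:setting}

A data set is a list $a_1,\dots,a_n\in\mathbb R^d$ with $\|a_i\|\le1$, where each label has been multiplied into its feature vector. We consider regularized logistic regression,
\[
f(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i(w)=\ln\left(1+e^{-\ip{a_i}{w}}\right)+\frac s2\|w\|^2 .
\]
Each $f_i$ is $s$-strongly convex and has Lipschitz gradients with constant $L=s+\frac14$. We write $\kappa=L/s$, and $w^*$ for the minimizer. The big data condition with constant $\beta$ is $n\ge\beta\kappa$.

\subsection{Notation}

Our bounds lose a fixed power of
\[
q(D)=\left\lceil h\exp\sqrt{\ln D\,\ln h}\,\right\rceil,\qquad\text{where }h=\lceil\log_2n\rceil+8 .
\]
If $n$ is polynomial in $D$, or more generally if $\log n=D^{o(1)}$, then $q(D)=D^{o(1)}$. We write $\TV$ for total variation distance, $\KL$ for relative entropy, and $x_+=\max\{x,0\}$. Entropies are in nats.

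\subsection{The methods covered}

A method has a state of $S\ge\log_2(2n)$ bits and a random seed, which does not count towards its memory. It knows all the problem parameters. It makes $p\ge1$ passes of $n$ steps each.

\begin{framed}
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item Each pass has one of three types, chosen in advance. An \emph{in-order} pass visits $1,\dots,n$. A \emph{permuted} pass follows a fresh uniformly random permutation. A \emph{uniform} pass visits $n$ independent uniformly random indices. These orders are independent of the seed.
\item On visiting $i$, the method replaces its state by an arbitrary function of the state, the seed, the step number, $i$ and $a_i$.
\item The output is an arbitrary function of the final state and the seed.
\end{enumerate}
\end{framed}

If all of its passes are in-order, we also allow the method a \emph{table}. This has one entry of unlimited size per data point, and entry $i$ may be read and written whenever $i$ is visited.

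The model includes SGD, SVRG and its accelerated forms, LBFGS, Newton's method, cutting plane methods and sketching methods, run at finite precision. It also includes the in-order versions of Finito, SAG and SDCA.

\begin{thm}
\label{thm:logistic}
Let $2\le D\le\min\{d,\kappa/n\}$ and $n\ge S^3D^{25}$. Suppose that on every data set a method returns, with probability at least $2/3$, a point $w$ with $f(w)-f(w^*)\le\frac1{2n}$. Then
\[
p\ge\frac{\sqrt D}{q(D)^{10}} .
\]
\end{thm}

The proof is in Section \ref{sec:proof}. As an example, let $S$ be any polynomial in $d$, let $n$ be a large enough polynomial in $d$, and let $\kappa=nD$ with $d^{\Omega(1)}\le D\le d$. The big data condition then fails by a factor $D$, and every method pays for this with $D^{1/2-o(1)}$ passes. We have not tried to optimize the exponents $3$, $10$ and $25$.

\section{Random order cannot be replaced}
\label{sec:order}

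\citet{finito} report that neither Finito nor SAG works with a fixed order of access. For a worst-case fixed order, no other method can recover the lost speed.

\begin{cor}
\label{cor:order}
Let $d\ge2$, $\beta\ge1$ and $n_0\ge S^3d^{25}$ be integers. Set $\kappa=dn_0$ and $n=\beta\kappa$, so that the big data condition holds with constant $\beta$. A method that uses only in-order passes and has the guarantee in Theorem \ref{thm:logistic} needs $\sqrt d/q(d)^{10}$ passes, even with a table.
\end{cor}

\begin{proof}
Take a data set of $n_0$ points and repeat each point $\beta d$ times in a row. This does not change $f$. A run on the long list can be simulated on the short one with the same state, by keeping the table entries of all copies of a point in one entry. Now apply Theorem \ref{thm:logistic} to the short list with $D=d$. Replacing $n_0$ by $n$ only increases $q(d)$.
\end{proof}

On the same problems SVRG \citep{svrg} needs $O(\log n)$ passes and stores $O(d)$ numbers. So access to random samples can reduce the number of passes exponentially.

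\section{Linear programming variant}
\label{sec:lp}

We now drop the loss function and ask only for a \emph{separator}, that is, a vector $w$ with $\ip{a_i}{w}>0$ for all $i$. A data set has \emph{margin} at least $\gamma$ if some unit vector satisfies $\ip{a_i}{w}\ge\gamma$ for all $i$. In that case a separator can be found by solving
\[
\max\ \left\{t:\ \ip{a_i}{w}\ge t\text{ for all }i,\ \ \|w\|_\infty\le1\right\}
\]
with errors below $\gamma/2$ in the objective and the constraints. So the next theorem is a lower bound for linear programming, as well as for the hard margin SVM.

\begin{thm}
\label{thm:lp}
Let $d\ge2$, let $J\in\{1,\dots,d\}$, and let $n\ge S^3d^{50}$. Suppose that a method returns a separator with probability at least $2/3$ on every data set of margin at least $2^{-J}/d$. Then
\[
p\ge\frac{\sqrt{Jd}}{q(d)^{10}} .
\]
\end{thm}

For polynomial $n$, the choice $J=1$ gives $d^{1/2-o(1)}$ passes at margin $1/(2d)$. The choice $J=d$ gives $d^{1-o(1)}$ passes. The entries of the hard data sets are rationals with $O(J+\log d)$ bits.

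\section{Lower bound proof}
\label{sec:proof}

We begin with two standard consequences of Pinsker's inequality, $\TV\le\sqrt{\KL/2}$.

\begin{lem}
\label{lem:force}
Let $Y_1,\dots,Y_N$ be independent discrete variables with $\Pr[Y_i=y]\ge1/M$ for all $i$. Let $\Theta$ be any random variable with entropy at most $c$. Then
\[
\frac1N\sum_i\TV\big(\mathrm{law}(\Theta\mid Y_i=y),\ \mathrm{law}(\Theta)\big)\le\sqrt{\frac{Mc}{2N}} .
\]
\end{lem}

\begin{proof}
By independence, the mutual informations $I(\Theta;Y_i)$ sum to at most $c$. Each is at least $\frac1M\KL(\mathrm{law}(\Theta\mid Y_i=y)\,\|\,\mathrm{law}(\Theta))$. Apply Pinsker's inequality and the concavity of the square root.
\end{proof}

\begin{lem}
\label{lem:needle}
Let $P$ be the law of a list of $m$ independent draws from a finitely supported law $\nu$. Let $P_z$ be its law after a uniformly random entry is overwritten by $z$. If $P(A)>0$, then
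\[
E_{z\sim\nu}\left(1-\frac{P_z(A)}{P(A)}\right)_+\le\sqrt{\frac{\ln(1/P(A))}{2m}} .
\]
\end{lem}

\begin{proof}
Under $P(\cdot\mid A)$, a uniformly random entry has law $\bar\nu(z)=\nu(z)P_z(A)/P(A)$. The left side is therefore $\TV(\bar\nu,\nu)$. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence
\[
\KL(\bar\nu\,\|\,\nu)\le\frac1m\KL\big(P(\cdot\mid A)\,\|\,P\big)=\frac1m\ln\frac1{P(A)} .\qedhere
\]
\end{proof}

\subsection{Hidden chains are slow to follow}

\textbf{Hidden chain:} A hidden chain of length $k$ consists of a random sign $\xi$, at most $2k$ random vectors $z_j$ called \emph{members}, and a \emph{decoy} law $\nu$. All of these have finite support. Each member is assigned a fixed \emph{layer} in $\{1,\dots,k\}$. One member of each layer is its \emph{link}, and the other members are \emph{caps}. We require two properties.
\begin{enumerate}
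\item[(H1)] The sign $\xi$ is uniform, and independent of the collection of all members other than link $k$.
\item[(H2)] Let $\mathcal F_l$ consist of the links of layers at most $l-2$ and the caps of layers at most $l-1$. For every member of a layer $l\ge2$, its conditional law given $\mathcal F_l$ is pointwise at most $2k^3\nu$.
\end{enumerate}

\textbf{Planted data set:} Let $M=8k^3$. Split $\{1,\dots,n\}$ into $M$ intervals of size at least $\lfloor n/M\rfloor$, called \emph{segments}. Draw $a_1,\dots,a_n$ from $\nu$, independently of each other and of the chain. Each member then independently picks a uniform segment and a uniform position in it, and overwrites the point there. Ties are broken arbitrarily. The chosen segments are distinct except with probability
\begin{equation}
\label{eq:distinct}
\binom{2k}{2}\frac1M\le\frac1{4k} .
\end{equation}

\begin{thm}
\label{thm:hide}
Let $1\le p\le k/100$ and $n\ge S^3k^{50}$. On the planted data set, any method guesses $\xi$ with probability at most $0.52$.
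\end{thm}

Arguments from communication complexity need each data point to stay with one player, and reshuffling destroys this. We restore it by making a small group of decoys travel with each member. A method with little memory cannot notice the change.

\begin{proof}
Fix the seed, and note that $k\ge100$.

\emph{Step 1: blocks.} We divide every pass into $M$ blocks. In an in-order pass the blocks are the segments. A permuted pass is generated by giving each index an independent uniform arrival time in $[0,1]$. A uniform pass is generated by giving each index an independent Poisson process of rate $2$ on $[0,1]$, and ignoring all arrivals after the first $n$. If there are fewer than $n$ arrivals we skip the remaining steps. By Chebyshev's inequality this alters the run with probability at most $2p/n\le0.001$. In both random types, the blocks are the $M$ equal subintervals of $[0,1]$.

A \emph{round} is a whole permuted pass or a single block of a uniform pass. There are at most $pM$ rounds, and they use independent randomness. In a permuted pass, the \emph{pattern} of an index is its block. In a block of a uniform pass, the pattern records whether the index arrives. Within a round the patterns are independent, and every possible pattern has probability at least $1/M$.

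The \emph{schedule} lists the segment of each member and the patterns of its position. Call it \emph{good} if
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item[(i)] the members have distinct segments,
\item[(ii)] no block contains two different members, and
\item[(iii)] there are no blocks $B_1<\dots<B_k$ with link $l$ in $B_l$ for every $l$.
\end{enumerate}
A given member lies in a given block with probability at most $2/M$. We may draw the segments and patterns independently for different members, and use these draws whenever (i) holds. So the schedule fails to be good with probability at most
\[
\frac1{4k}+pM\binom{2k}{2}\left(\frac2M\right)^2+\binom{pM}{k}\left(\frac2M\right)^k
\le0.0025+0.01+\left(\frac{2ep}{k}\right)^k\le0.013 .
\]
From now on we fix a good schedule. This does not affect the law of the chain.

\emph{Step 2: escorts.} Let $m=Sk^{15}$. For each member choose $m-1$ other positions uniformly from its segment, and call them its \emph{escorts}. We modify the process by conditioning each escort, in every round, to have the same pattern as its member.

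To bound the effect, fix the data set and the planted positions, and introduce the escorts one at a time. Each new escort is uniform among at least $\lfloor n/M\rfloor-m\ge n/(2M)$ positions whose patterns are still independent and unconditioned.

Let $\Theta$ be the state at the end of a round, together with the number of steps taken in the current pass. This is a Markov chain across rounds, and each $\Theta$ has entropy at most $2S$. Fix a round and the value of the chain at its start. By Lemma \ref{lem:force}, conditioning the new escort changes the transition by at most $M\sqrt{2S/n}$ in total variation, on average over the choice of escort.

The distance between the laws of two Markov chains is at most the expected sum of the distances between their transitions, taken along the first chain. Here the first chain does not depend on the new escort. Summing over rounds and escorts, the probability of guessing $\xi$ changes by at most
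\[
2km\cdot pM\cdot M\sqrt{2S/n}\le2k^{-2}\le0.001 .
\]
A method with a table has no rounds, so for it this step changes nothing.

\emph{Step 3: a protocol.} Call the position of member $j$ together with its escorts \emph{group} $j$. In the modified process, condition on the groups as sets, on all arrival times, and on all data outside the groups. The positions in a group are exchangeable in this process. So the chain still has its original law, and given the chain, the lists of data in the groups are independent with laws $P_{z_j}$, as in Lemma \ref{lem:needle}.

Give the list of group $j$ to player $j$. By (ii), each block meets at most one group. A block that meets group $j$ is a \emph{turn} of player $j$, at which the player announces the state at the end of the block. All other blocks can be simulated from the announcements. Each message is a function of the speaker's list and the earlier messages. This remains true with a table, since the entries of a segment are determined by its data and the states that entered it earlier.

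We now have a deterministic protocol with a fixed order of at most $pM$ turns. Its transcript determines the output. For a transcript, let $A_j$ be the set of lists consistent with the messages of player $j$. Given the chain, the transcript has probability
\begin{equation}
\label{eq:true}
\prod_jP_{z_j}(A_j) .
\end{equation}

\emph{Step 4: an ideal transcript.} Put $\sigma_0=0$. Let $\sigma_l$ be the first turn after $\sigma_{l-1}$ that belongs to link $l$, or $\infty$ if there is none. By (iii), $\sigma_k=\infty$. A player of layer $l$ is \emph{awake} at turns later than $\sigma_{l-1}$, and \emph{asleep} until then.

We generate an ideal transcript as follows. At a turn of player $j$, let $A$ be the set of lists consistent with that player's earlier messages. The player draws a fresh list from $P(\cdot\mid A)$ if asleep, or from $P_{z_j}(\cdot\mid A)$ if awake, and sends the corresponding message. If $P_{z_j}(A)=0$ on waking, the player keeps using $P$. Link $k$ never speaks while awake. So by (H1) the ideal transcript is independent of $\xi$, and the guess based on it is right with probability at most $1/2$.

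Let $A_j^0$ be the set of lists consistent with the messages that player $j$ sends while asleep, and put $r_j=P_{z_j}(A_j^0)/P(A_j^0)$. When all $r_j>0$, the ideal probability of the transcript given the chain is
\[
\prod_jP(A_j^0)\,\frac{P_{z_j}(A_j)}{P_{z_j}(A_j^0)} .
\]
So \eqref{eq:true} equals the ideal probability times $\prod_jr_j$. This also holds when some $r_j=0$, since both are then zero. Therefore the real and ideal joint laws of the chain and the transcript satisfy
\begin{equation}
\label{eq:tv}
\TV=E\Big(1-\prod_jr_j\Big)_+\le\sum_jE(1-r_j)_+ ,
\end{equation}
with expectations taken under the ideal law.

Players of layer $1$ have $r_j=1$. Consider a player $j$ of layer $l\ge2$. The set $A_j^0$ is determined by the turns strictly before $\sigma_{l-1}$. The only players who speak while awake in those turns hold members of $\mathcal F_l$, because link $l-1$ first does so at $\sigma_{l-1}$. Hence $A_j^0$ and $z_j$ are conditionally independent given $\mathcal F_l$. By (H2) and Lemma \ref{lem:needle},
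\[
E(1-r_j)_+\le2k^3\sqrt{\frac{E\ln(1/P(A_j^0))}{2m}} .
\]
The expectation under the root is the sum of the conditional entropies of the messages sent while asleep. It is at most $pMS$. So \eqref{eq:tv} is at most
\[
2k\cdot2k^3\sqrt{\frac{pMS}{2m}}\le k^{-3/2}\le0.001 .
\]
Adding the errors, the guess is right with probability at most $0.5+0.016$.
\end{proof}

\subsection{A hidden chain of linear inequalities}

The idea is to encode each layer by a random codeword. Link $l$ says that if $w$ has a large component along codeword $l$, then it has a large component along codeword $l+1$. A decoy says the same about unrelated codewords. In $d/k$ dimensions such codewords overlap with the true ones by about $\sqrt{k/d}$, so each inequality needs that much tolerance. The tolerances add up along the chain, which limits this encoding to $k\approx d^{1/3}$.

To go further, we give each layer many small cells and put its codeword in a random one. The tolerance of a link is made proportional to a variable that marks its cell as occupied. A solver could now defeat the chain by inflating these variables. The caps prevent this, with one cap for each interval in a nested family of intervals of layers. Caps need tolerance too, and they take it from the next level up.

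\begin{thm}
\label{thm:chain}
Let $J,R\ge1$ and $q$ be integers with $q\ge h^R$, where $h\ge30$. There is a hidden chain of length $k=Jq^R$ in dimension at most $Jq^{2R+6}$, with all members and decoys in the unit ball, that has the following properties.
\begin{enumerate}
\item[(a)] There are weights $\pi_j>0$ summing to one such that $\sum_j\pi_jz_j$ is a positive multiple of $\xi e_1$. If $J=1$, then every $\pi_j\le q/k$.
\item[(b)] There is a random vector $\bar w$ with $\|\bar w\|\le2^{J+1}q^{R+3}\sqrt k$ such that $\ip{z_j}{\bar w}\ge1$ for every member. An independent decoy $a$ has $\ip{a}{\bar w}\ge1$ except with probability at most $\frac1{256n}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Coordinates.} Let $g=3q^2$. Take $J$ ordered trees. In each, a node of depth less than $R$ has $q$ children, and a node of depth $R$ has $g$ children, which are leaves. Number the nodes of depth $R$ from left to right across the trees as $1,\dots,k$. These are the layers. A node of depth $R-r$ has \emph{height} $r$. For a non-leaf node $u$, let $\ell(u)$ be the first layer in its subtree.

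Give each non-root node an independent uniform \emph{symbol}, from $\{1,\dots,g\}$ for a leaf and from $\{1,\dots,q\}$ otherwise. The \emph{address} of a node is the sequence of symbols on the path from the root down to and including that node. Let $\xi$ be an independent uniform sign.

We use orthonormal vectors $e_0$, $e_1$ and $e_{u,\alpha}$, one for each non-root node $u$ and each address $\alpha$ that it could have. Their number is at most $2+J(2+g^2)q^{2R}\le Jq^{2R+6}$. Put $t_u=e_0$ if $u$ is a root. Otherwise put $t_u=e_{u,\alpha}$, where $\alpha$ is the actual address of $u$. For a non-leaf node $u$, let $c_u$ be the sum of $t_v$ over its children $v$. Finally let
\[
y_1=e_0,\qquad y_l=\frac{c_l}{g}\quad(2\le l\le k),\qquad y_{k+1}=\frac{e_0+\xi e_1}{2} .
\]

\emph{Inequalities.} For $0\le i\le q^R$ define
\[
\lambda_i=2h^R-i+(q-h)\sum_{r=1}^Rh^{r-1}\left\lceil\frac{i}{q^r}\right\rceil .
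\]
Since $(q-h)\sum_{r=1}^Rh^{r-1}q^{-r}=1-(h/q)^R$, we can also write
\[
\lambda_i=2h^R-i\left(\frac hq\right)^R+(q-h)\sum_{r=1}^Rh^{r-1}\left(\left\lceil\frac{i}{q^r}\right\rceil-\frac{i}{q^r}\right).
\]
It follows that
\begin{equation}
\label{eq:lambda}
\lambda_0=2h^R,\qquad\lambda_{q^R}=h^R,\qquad0\le\lambda_i\le2qh^{R-1}\le\frac{2q^2}{h} .
\end{equation}
To each non-leaf node we attach a vector:
\begin{align*}
b_l&=t_l-y_l+\lambda_i(y_{l+1}-y_l)&&\text{if $l$ is the $i$th layer of its tree},\\
b_u&=h\,t_u-c_u+(q-h)\,y_{\ell(u)}&&\text{if $u$ has height at least }1 .
\end{align*}

\emph{A telescoping sum.} Consider one tree, and for this paragraph number its layers $1,\dots,q^R$. Give weight $1$ to each layer and weight $h^{r-1}$ to each node of height $r\ge1$, and form the weighted sum of the vectors $b$. The terms $ht_u-c_u$ telescope over the heights to $h^Re_0-\sum_lt_l$. The last sum cancels against the terms $t_l$ in the vectors $b_l$.

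Layer $i$ is first under a node of height $r$ exactly when $\lceil i/q^r\rceil>\lceil(i-1)/q^r\rceil$. So the terms $-y_l$ and $(q-h)y_{\ell(u)}$ together contribute $\sum_i(\lambda_i-\lambda_{i-1})y_i$. The weighted sum is therefore
\begin{align*}
h^Re_0+\sum_{i=1}^{q^R}\big[(\lambda_i-\lambda_{i-1})y_i+\lambda_i(y_{i+1}-y_i)\big]
&=h^Re_0+\lambda_{q^R}\,y_{q^R+1}-\lambda_0\,y_1\\
&=h^R\big[2(e_0-y_1)-(e_0-y_{q^R+1})\big].
\end{align*}

Now multiply the weights in tree number $\tau$ by $2^{J-\tau}h^{-R}$, and call the results $\mu_u$. The sum over the trees telescopes again. As $y_1=e_0$ in the first tree, we get
\begin{equation}
\label{eq:certificate}
\sum_u\mu_ub_u=y_{k+1}-e_0=\frac{\xi e_1-e_0}{2} .
\end{equation}
The original weights in one tree sum to $q^R+\sum_rq^{R-r}h^{r-1}$. This lies in $[q^R,2q^R]$ because $h\le q$ and $R\le q$. Hence $\epsilon=1/(2\sum_u\mu_u)$ satisfies $2^{-J}q^{-R}\le\epsilon\le\frac12$.

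\emph{The chain.} The members are
\[
z_u=\frac{b_u+\epsilon e_0}{q^2},
\]
where $u$ ranges over the non-leaf nodes. Member $z_u$ has layer $\ell(u)$. It is a link if $u$ is a layer, and a cap otherwise. There are at most $2k$ members. The vectors $t_u$ and $y_l$ have norm at most one, so \eqref{eq:lambda} gives $\|b_u\|\le\max\{2+4q^2/h,\,2q\}\le q^2-1$. Thus $\|z_u\|\le1$.

To draw a decoy, choose a non-leaf node $u$ with $\ell(u)\ge2$ uniformly, and evaluate $z_u$ using fresh independent symbols and a fresh sign.

Only link $k$ involves $\xi$, which gives (H1). For (H2), fix $l\ge2$. Call a symbol \emph{old} if the parent $u$ of its node has $\ell(u)\le l-1$. Everything in $\mathcal F_l$ is a function of the old symbols. A member of layer $l$ is a function of
\begin{itemize}
\setlength{\itemsep}{1pt}
\item the at most $2R$ symbols in the addresses of layers $l$ and $l+1$,
\item symbols of children of nodes $u$ with $\ell(u)\ge l$, none of which are old, and
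\item possibly $\xi$.
\end{itemize}
Conditioning on the old symbols thus fixes at most $2R$ of its inputs, each from an alphabet of size $q$, and leaves the others uniform. Its conditional law is at most $q^{2R}\le k^2$ times its unconditional law. The latter is at most $2k\nu$. This proves (H2).

\emph{Property (a).} By \eqref{eq:certificate} and the choice of $\epsilon$, we have $\sum_u\mu_uz_u=\xi e_1/(2q^2)$. Take $\pi_u$ proportional to $\mu_u$. If $J=1$, then $\pi_u\le h^{R-1}/q^R\le q/k$.

\emph{Property (b).} Let $w^\circ=e_0+\xi e_1+\sum_ut_u$, with the sum taken over all non-root nodes. Then $\|w^\circ\|^2\le2+2k+gk\le4q^2k$. Every $t_u$ and every $y_l$ has inner product $1$ with $w^\circ$. So $\ip{b_u}{w^\circ}=0$ for every member.

Now consider a decoy built at node $u$, and mark its vectors with primes. All the $t'_v$ and $y'_l$ have non-negative inner products with $w^\circ$. If the fresh address of $u$ differs from the true one, then $\ip{t'_u}{w^\circ}=\ip{c'_u}{w^\circ}=0$. Otherwise $\ip{t'_u}{w^\circ}=1$, and $\ip{c'_u}{w^\circ}$ counts the children of $u$ whose fresh symbol equals the true one. This count is binomial with mean one. It reaches $h$ with probability at most $1/h!\le2^{-h}\le\frac1{256n}$. Outside of this event,
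\[
\ip{c'_u}{w^\circ}\le h\ip{t'_u}{w^\circ}.
\]
For a cap this gives $\ip{b'_u}{w^\circ}\ge0$ at once. For a link of layer $l\ge2$ it gives
\[
\ip{b'_l}{w^\circ}\ge\left(1-\frac{(1+\lambda_i)h}{g}\right)\ip{t'_l}{w^\circ}\ge0,
\]
since $(1+\lambda_i)h\le h+2q^2\le g$.

So all members, and all decoys outside the exceptional event, have inner product at least $\epsilon/q^2$ with $w^\circ$. We take $\bar w=2^Jq^{R+2}w^\circ$.
\end{proof}

\subsection*{Main proof}

Both theorems assume $n\ge2^{25}$, so $h\ge30$. If $q=q(D)$ and $q^R\le D$, then $R\le\sqrt{\ln D/\ln h}$ and so $h^R\le q$. Theorem \ref{thm:chain} therefore applies to any such $R\ge1$. We pad its vectors with zeros to reach dimension $d$.

Call the planted data set \emph{valid} if it contains every member and $\ip{a_i}{\bar w}\ge1$ for all $i$. When $k\ge100$, it is valid with probability at least $0.99$, by \eqref{eq:distinct} and property (b). Suppose that on valid data sets every correct output $w$ has $\xi\ip{e_1}{w}>0$. Then the method guesses $\xi$ with probability at least $0.66$, and Theorem \ref{thm:hide} gives
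\begin{equation}
\label{eq:passes}
p>k/100 .
\end{equation}
This is also true when $k<100$, as $p\ge1$.

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
Let $q=q(D)$. If $D<q^{13}$ the claimed bound is less than one. Otherwise take $J=1$, and let $R\ge1$ be the largest integer with $q^{2R+11}\le D$. Then $k=q^R>\sqrt D/q^{6.5}$. The chain fits in dimension $d$, and $n\ge S^3k^{50}$.

Fix a valid data set. We have $1/s=4(\kappa-1)\ge2\kappa\ge2nk^2q^{11}$ and $\|\bar w\|^2\le16k^3q^6$. Using $30\le h\le q\le k$,
\[
f(w^*)\le f(h\bar w)\le e^{-h}+8sh^2k^3q^6\le\frac1{256n}+\frac{4k}{nq^3}\le0.01\,\frac{k}{qn} .
\]
Now let $w$ be any point with $\xi\ip{e_1}{w}\le0$. By property (a), $\sum_j\pi_j\ip{z_j}{w}\le0$. The loss $\phi(x)=\ln(1+e^{-x})$ is non-negative, decreasing and convex, so
\[
f(w)\ge\frac1n\sum_j\phi\big(\ip{z_j}{w}\big)\ge\frac{k}{qn}\sum_j\pi_j\,\phi\big(\ip{z_j}{w}\big)\ge\frac{k}{qn}\ln2 .
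\]
Thus $f(w)-f(w^*)>\frac1{2n}$, and $w$ is not a correct output. By \eqref{eq:passes}, $p>k/100\ge\sqrt D/q^{10}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
Let $q=q(d)$. If $d<q^8$ the claimed bound is less than one. Otherwise put $J'=\min\{J,\lfloor d/q^8\rfloor\}$, so that $J'\ge J/(2q^8)$. Let $R\ge1$ be the largest integer with $J'q^{2R+6}\le d$, and use the chain with parameters $J'$ and $R$. Its length satisfies
\[
d\ge k=J'q^R>\frac{\sqrt{J'd}}{q^4}\ge\frac{\sqrt{Jd}}{2q^8} .
\]
In particular $n\ge S^3k^{50}$. Since $\|\bar w\|\le2^{J'}d$, a valid data set has margin at least $2^{-J}/d$. By property (a), each of its separators has $\xi\ip{e_1}{w}>0$. By \eqref{eq:passes}, $p>k/100\ge\sqrt{Jd}/q^{10}$.
\end{proof}

\section{Upper complexity bounds and remaining gaps}
\label{sec:upper}

We compare with published methods, counting a stored number as polylogarithmically many bits, or polynomially many in $d$ for exact solutions. Each method below fits our memory bound when $n$ is a large enough polynomial in $d$.

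\textbf{Logistic regression.} Katyusha \citep{katyusha} alternates full gradient computations with uniformly sampled steps, and stores $O(d)$ numbers. It reaches error $\frac1{2n}$ in $O((1+\sqrt{\kappa/n})\log n)$ passes. For $d^{\Omega(1)}\le\kappa/n\le d$, the optimal number of passes is therefore $(\kappa/n)^{1/2\pm o(1)}$.

\textbf{Approximate linear programming.} The streaming interior point method of \citet{liu} uses $\sqrt d\log(1/\gamma)$ passes and $d^2$ numbers for accuracy $\gamma$, up to logarithmic factors. At inverse polynomial margins $\gamma\le1/(2d)$, the optimal number of passes for finding a separator is therefore $d^{1/2\pm o(1)}$.

\textbf{Exact linear programming.} The version of Clarkson's algorithm in \citet{akz} uses $O(dr)$ passes and $n^{1/r}\mathrm{poly}(d,\log n)$ memory. Taking $r=4$ shows that the optimal number of passes is $d^{1\pm o(1)}$ at that memory size.

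Some cases remain open. For intermediate margins there is a gap between our bound $\sqrt{Jd}$ and the upper bound $\min\{J\sqrt d,d\}$. We do not cover methods that choose which index to read next. Nor do we cover methods that combine a table of $n$ entries with random passes, such as randomized Finito itself.

\section{Related work}
\label{sec:related}

\citet{woodworth} proved the $n+\sqrt{n\kappa}$ lower bound, up to logarithms, for randomized methods with gradient and proximal oracles in high dimension. They also discuss whether fuller access to the terms could help. Their chains, like ours, have a tolerance that absorbs small inner products. \citet{carmon} hide the links of a chain among many functions in order to bound the oracle cost of minimizing a maximum. Both ideas are starting points for our construction. In those works the functions are hidden by the oracle, whereas here every data point is seen in full.

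Linear programming over a stream was studied by \citet{chanchen}, \citet{guha} and \citet{akz}. Their lower bounds are in two or three dimensions, and give about $\log n/\log S$ passes. Lower bounds on interior point iterations, such as those of \citet{deza} and \citet{allamigeon}, concern methods that follow a central path. Memory lower bounds for linear prediction and convex optimization \citep{dagan,sharan,marsden,menart} apply when the memory is less than quadratic in $d$.

Theorem \ref{thm:hide} is a pointer chasing bound in the tradition of \citet{nisan}. Versions for inputs that are randomly partitioned once are due to \citet{chakrabarti}. We need a separate argument because the caps correlate distant layers, and because the partition changes with every pass. Bounded memory computation from indices drawn with replacement was studied by \citet{razzhan} and \citet{dinur}, and our use of Lemma \ref{lem:force} is in the spirit of that work. As far as we know, the escort argument and the hierarchy of caps are new.

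\section{Conclusion}
\label{sec:conclusion}

We have proved lower bounds on the number of passes needed to fit a linear predictor, assuming only that the method cannot remember much of the data. They show that the big data condition and random access are needed even by methods that see each data point in full. They also show that the exponents in the pass counts of accelerated variance reduction, interior point methods and Clarkson's algorithm cannot be improved in this model.

\begin{thebibliography}{99}

\bibitem[Allamigeon et~al.(2022)]{allamigeon}
X.~Allamigeon, S.~Gaubert and N.~Vandame. No self-concordant barrier interior point method is strongly polynomial. \emph{STOC}, 2022.

\bibitem[Allen-Zhu(2017)]{katyusha}
Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.

\bibitem[Assadi et~al.(2019)]{akz}
S.~Assadi, N.~Karpov and Q.~Zhang. Distributed and streaming linear programming in low dimensions. \emph{PODS}, 2019.

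\bibitem[Carmon et~al.(2021)]{carmon}
Y.~Carmon, A.~Jambulapati, Y.~Jin and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. \emph{COLT}, 2021.

\bibitem[Chakrabarti et~al.(2008)]{chakrabarti}
A.~Chakrabarti, G.~Cormode and A.~McGregor. Robust lower bounds for communication and stream computation. \emph{STOC}, 2008.

\bibitem[Chan and Chen(2007)]{chanchen}
T.~M. Chan and E.~Y. Chen. Multi-pass geometric algorithms. \emph{Discrete \& Computational Geometry}, 37, 2007.

\bibitem[Clarkson(1995)]{clarkson}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

\bibitem[Dagan et~al.(2019)]{dagan}
Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019.

\bibitem[Defazio et~al.(2014)]{finito}
A.~J. Defazio, T.~S. Caetano and J.~Domke. Finito: A faster, permutable incremental gradient method for big data problems. \emph{ICML}, 2014.

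\bibitem[Deza et~al.(2008)]{deza}
A.~Deza, E.~Nematollahi and T.~Terlaky. How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds. \emph{Mathematical Programming}, 113, 2008.

\bibitem[Dinur(2024)]{dinur}
I.~Dinur. Time-space lower bounds for bounded-error computation in the random-query model. \emph{SODA}, 2024.

\bibitem[Guha and McGregor(2008)]{guha}
S.~Guha and A.~McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. \emph{ICALP}, 2008.

\bibitem[Johnson and Zhang(2013)]{svrg}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

\bibitem[Lee and Sidford(2014)]{leesidford}
Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. \emph{FOCS}, 2014.

\bibitem[Liu et~al.(2023)]{liu}
S.~C. Liu, Z.~Song, H.~Zhang, L.~Zhang and T.~Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. \emph{ICALP}, 2023.

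\bibitem[Marsden et~al.(2022)]{marsden}
A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.

\bibitem[Menart et~al.(2026)]{menart}
M.~Menart, A.~Nikolov and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

\bibitem[Nisan and Wigderson(1993)]{nisan}
N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing}, 22, 1993.

\bibitem[Raz and Zhan(2020)]{razzhan}
R.~Raz and W.~Zhan. The random-query model and the memory-bounded coupon collector. \emph{ITCS}, 2020.

\bibitem[Sharan et~al.(2019)]{sharan}
V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.

\bibitem[Woodworth and Srebro(2016)]{woodworth}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.

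\end{thebibliography}

\end{document}
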